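# Model-based clustering with MNAR data and no link function: identifiability and root-n estimation for generic Gaussian mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selection models for clustering data that are missing not at random (MNAR) describe the missingness through a known link function. We ask whether a link is needed. Given the data and the latent cluster, we let the variables be observed independently, each with a probability that is an arbitrary measurable function of its own value and of the cluster.

Consider $K$ Gaussian components in dimension $d\ge3$ whose covariance matrices satisfy an explicit generic condition. We prove that the mixture and the mechanism are identifiable among all models with at most $K$ components, provided each variable is sometimes observed in each cluster. A minimum distance estimator recovers the mixture parameters at the rate $n^{-1/2}$. This rate is uniform over compact sets of such parameters and over all mechanisms whose within-cluster response rates are bounded below. For $d=2$ and $K\ge2$, every mixture is unidentifiable under some mechanism. The generic condition excludes diagonal covariance matrices and covariance matrices shared by two clusters.

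## 1. Introduction

Sportisse et al. (2024) cluster incomplete data by coupling a mixture with an MNAR mechanism. In their largest model, MNAR$y^kz^j$, variable $j$ is missing in cluster $k$ with probability $\rho(\alpha_{kj}+\beta_{kj}y_j)$. Their other models constrain these coefficients. The whole family relies on a linear predictor and a link $\rho$ chosen by the analyst. These can be hard to justify: a laboratory value may be lost at both ends of its range, with thresholds that differ between patient groups.

*Can the link and the linear predictor be dropped altogether?* There are two reasons for doubt. A free function for each cluster and variable can erase a mode, create one, or give the observed values of a variable the same law in all clusters. Also, the other variables cannot serve directly as shadow variables, because they are informative about the cluster, which itself drives the missingness.

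**Contributions.** For Gaussian mixtures with $d\ge3$ and generic covariances, the answer is yes, as long as each variable is sometimes observed in each cluster.

- The model is identifiable. Genericity concerns the covariances only, so there is no exceptional set of mechanisms (Propositions 1 and 2).
- The mixture parameters are estimable at the complete-data rate, without any smoothness of the mechanism (Proposition 3).
- The number of clusters can be estimated consistently, and a plug-in rule attains the Bayes error asymptotically (Proposition 4).

Proposition 5 shows that two variables do not suffice and that conditions on the covariances are needed. The other proofs are in the appendices.

## 2. A link-free MNAR clustering model

**Mixture.** An individual belongs to cluster $z=k$ with probability $\pi_k$. Given $z=k$, its features $y\in\mathbb R^d$ follow $\mathcal N(\mu_k,\Sigma_k)$, with $\Sigma_k$ positive definite. Put $\theta=(\pi_k,\mu_k,\Sigma_k)_{k\le K}$. For $S\subset[d]=\{1,\dots,d\}$, let $\phi_{k,S}$ be the density of $y_S$ in cluster $k$.

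**Mechanism.** Set $c_j=1$ if $y_j$ is missing and $c_j=0$ otherwise. The $c_j$ are independent given $(y,z)$, and
$$
\mathbb P(c_j=0\mid y,z=k)=w_{kj}(y_j). \tag{1}
$$
The *response functions* $w_{kj}:\mathbb R\to[0,1]$ are unknown Borel functions. Special cases include the following.

| Mechanism | $w_{kj}(t)$ |
|---|---|
| MNAR$z$, MNAR$z^j$ | constant in $t$ |
| MNAR$y^kz^j$ and its submodels | $1-\rho(\alpha_{kj}+\beta_{kj}t)$ |
| Cluster-specific detection limits | indicator of an unknown interval |

Let $\mathcal M_K$ be the set of all models $m=(\theta,w)$. Zero proportions are allowed, so $\mathcal M_K$ contains the models with fewer clusters.

**Observed law.** Let $P_m$ be the law of $(y^{\rm obs},c)$. The measure $\mathbb P(c_S=0,\ y_S\in\cdot\,)$ has density
$$
p_S=\sum_{k=1}^K f_{k,S},\qquad f_{k,S}(y_S)=\pi_k\,\phi_{k,S}(y_S)\prod_{j\in S}w_{kj}(y_j). \tag{2}
$$
By inclusion–exclusion, knowing $P_m$ is equivalent to knowing all the $p_S$. Our positive results use only the sets in
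$$
\mathcal S=\{[d]\}\cup\{[d]\setminus j:\ j\in[d]\},
$$
that is, the individuals with at most one missing value.

## 3. Identifiability

**Previous works.** The closest results for mixtures assume a parametric mechanism. Miao et al. (2016) treat univariate normal mixtures. Proposition 2 of the slides presenting Sportisse et al. (2024) allows cluster-dependent coefficients, for a given link, under a tail ordering in the manner of Teicher (1963). The Gaussian mixture result of Morikawa et al. (2026, Theorem S4) uses a probit form.

Unspecified self-masking has been studied without latent clusters. Brown (1990) considers one Gaussian population with a fully observed variable. Tang et al. (2003), D'Haultfœuille (2010) and Li et al. (2023) use the other variables as shadow variables. The assumption of Li et al. that $c_j$ is independent of $y_{-j}$ given $(y_j,c_{-j})$ generally fails under (1). Bhattacharyya et al. (2025) learn one Gaussian with known censoring sets.

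Du Roy de Chaumaray and Marbac (2023) cluster without specifying the mechanism. They assume independence within clusters, as in Allman et al. (2009), and do not recover the law of the complete data.

**Assumptions.** For a square matrix $M$, let $M^\circ$ be $M$ with its diagonal set to zero. Define
$$
A_k=(\Sigma_k^{-1})^\circ,\qquad B_{kj}=\big((\Sigma_{k,-j})^{-1}\big)^\circ,
$$
where the subscript $-j$ deletes row and column $j$. Let $a_{kj}\in\mathbb R^{d-1}$ be column $j$ of $A_k$ without its $j$-th entry.

- **A1.** All $a_{kj}$ are nonzero. Equivalently, in each cluster, each variable is correlated with some other variable.
- **A2.** The matrices $A_1,\dots,A_K$ are distinct.
- **A3.** There do not exist a variable $j$, distinct labels $k_1,\dots,k_L$ with $L\ge2$, and reals $t_1,\dots,t_L$ such that, with $k_{L+1}=k_1$,
$$
B_{k_{r+1}j}-B_{k_rj}=t_r\,(a_{k_rj}a_{k_rj}^T)^\circ\quad(r\le L),\qquad \sum_{r=1}^L t_r\,a_{k_rj}a_{k_rj}^T=0 .
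$$

Taking $L=2$ and $t_1=t_2=0$ shows that A3 forces $B_{1j},\dots,B_{Kj}$ to be distinct. Conversely, A3 holds if, for each $j$, these matrices are distinct and the $K$ matrices $a_{kj}a_{kj}^T$ are linearly independent.

**Proposition 1 (the assumptions are generic).** *For all $d\ge3$ and $K\ge1$, A1–A3 hold outside the zero set of a nonzero polynomial in $(\Sigma_1,\dots,\Sigma_K)$.*

Call $m\in\mathcal M_K$ *regular* if $d\ge3$, A1–A3 hold, all $\pi_k$ are positive, and no $w_{kj}$ is zero almost everywhere.

**Proposition 2 (identifiability without a link).** *Let $m$ be regular. Let $m'\in\mathcal M_K$ have the same densities $p_S$, $S\in\mathcal S$, which is the case if $P_{m'}=P_m$. Then, after relabelling the clusters, $\theta'=\theta$ and $w'_{kj}=w_{kj}$ almost everywhere for all $k,j$.*

The competitor $m'$ need not be regular. Three variables suffice for any $K$, the means may coincide, and each variable may be visible only on a small set. In particular, the observed law of a regular model determines whether missingness depends on the values or only on the cluster.

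The proof starts from a classical fact: self-masking preserves odds ratios (see Liang and Qin, 2000). Here this means that it preserves $A_k$. We show that terms with different $A_k$ cannot cancel, whatever the response functions. This splits each $p_S$, $S\in\mathcal S$, into its $K$ terms. A3 then matches the labels across the sets $S$, and A1 separates each Gaussian from its response functions.

## 4. Inference procedure

**Previous works.** We use the minimum distance method of Wolfowitz (1957). Obtaining rates for parametric mixtures from an inverse inequality, proved by contradiction, follows Chen (1995) and Ho and Nguyen (2016). The additional difficulty here is the presence of $Kd$ unknown functions with no regularity.

**Estimator.** For two laws of $(y^{\rm obs},c)$, set
$$
\Delta(P,P')=\max_{S\in\mathcal S}\ \sup_R\big|P(c_S=0,\,y_S\in R)-P'(c_S=0,\,y_S\in R)\big|,
$$
where $R$ ranges over products of intervals. Let $\mathbb P_n$ be the empirical law of $n$ independent individuals. Choose $\hat m=(\hat\theta,\hat w)\in\mathcal M_K$ with
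$$
\Delta(\mathbb P_n,P_{\hat m})\le\inf_{m'\in\mathcal M_K}\Delta(\mathbb P_n,P_{m'})+1/n. \tag{3}
$$
A measurable choice is the first suitable member of a countable family dense in total variation. No bound is placed on the fitted means or covariances.

Let $\ell(\theta,\theta')$ be the Euclidean distance after the best relabelling, truncated at $1$.

**Proposition 3 (parametric rate, uniformly over mechanisms).** *Let $d\ge3$ and $0<\gamma\le1$. Let $\Theta_0$ be a compact set of parameters with positive proportions that satisfy A1–A3. Let $\mathcal C$ be the set of models with $\theta\in\Theta_0$ and $\mathbb P(c_j=0\mid z=k)\ge\gamma$ for all $k,j$. There are constants $C,C'$, depending only on $\Theta_0$ and $\gamma$, such that*
$$
\ell(\theta,\theta')\le C\,\Delta(P_m,P_{m'})\qquad\text{for all } m\in\mathcal C,\ m'\in\mathcal M_K, \tag{4}
$$
*and, for all $n$,*
$$
\sup_{m\in\mathcal C}\ \mathbb E_m\,\ell(\theta,\hat\theta)^2\le C'/n .
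$$

If $\Theta_0$ has nonempty interior in the parameter space, the order $1/n$ is optimal, since $w\equiv1$ gives the usual parametric model. The bound $\gamma$ concerns average response rates, and the $w_{kj}$ may vanish on large sets.

For clustering, let $\bar w_{kj}(t)$ be the average of $\hat w_{kj}$ over $[t-n^{-1/4},t+n^{-1/4}]$. Assign a new individual, with any missingness pattern, to its most probable cluster under $(\hat\theta,\bar w)$.

**Proposition 4 (number of clusters and partition).** *Let the data come from a regular $m\in\mathcal M_K$.*

1. *With probability tending to one, $K$ is the smallest $L$ for which $\inf_{m'\in\mathcal M_L}\Delta(\mathbb P_n,P_{m'})\le n^{-1/4}$.*
2. *After relabelling, the error probability of the rule above, given the sample, converges in probability to the Bayes error for predicting $z$ from $(y^{\rm obs},c)$.*

## 5. Illustration: three failures of identifiability

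Call a parameter $\theta$ with positive proportions *confoundable* if $P_{(\theta,w)}=P_{(\theta',w')}$ for some positive continuous $w,w'$ and some $K$-component $\theta'$ that is not a relabelling of $\theta$.

**Proposition 5 (limits of identifiability).**

1. *If $d=2$ and $K\ge2$, every $\theta$ is confoundable.*
2. *Every $\theta$ that violates A1 is confoundable. This includes all diagonal models.*
3. *For each $d\ge3$ there is a confoundable $\theta$ with $K=2$ that satisfies A1, A2 and $B_{1j}\ne B_{2j}$ for all $j$.*

*Proof.* In each case we check that all the $p_S$ are unchanged.

(1) Choose $w_{11},w_{21}$ so that
$$
\phi_{1,\{1\}}w_{11}=\phi_{2,\{1\}}w_{21}=\min(\phi_{1,\{1\}},\phi_{2,\{1\}}),
$$
and set all other response functions to $1/2$. For small $s>0$, put $\pi_1'=\pi_1+s$ and $\pi_2'=\pi_2-s$, and put $w'_{k2}=\pi_k/(2\pi'_k)$ for $k=1,2$. The products $\pi_kw_{k2}$ are unchanged, and hence so are $p_{\{2\}}$ and $p_{\{1,2\}}$. The density $p_{\{1\}}$ involves $\pi_1,\pi_2$ only through their sum.

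(2) Suppose $y_j$ is independent of the other variables in cluster $k$. Shift its mean, so that its density $\phi$ becomes $\phi'$. Take $\phi w_{kj}=\phi'w'_{kj}=\min(\phi,\phi')$, and set all other response functions to $1$.

(3) Take equal proportions. In cluster $k\in\{1,2\}$, let $y_1\sim\mathcal N(0,1)$ and $y_i=ky_1+\varepsilon_i$ for $i\ge2$, with independent standard Gaussian errors. The entries $(1,i)$ of $A_k$, and of $B_{kj}$ for $j\ge2$, equal $-k$. The off-diagonal entries of $B_{k1}$ equal $-k^2/(1+(d-1)k^2)$. So the stated conditions hold.

For $\theta'$, change the variance of $y_1$ to $4$ in cluster 1 and to $1/4$ in cluster 2. Let $y_2,\dots,y_d$ always be observed. In each cluster, choose the response functions of $y_1$ by the minimum construction in (2). If $1\in S$, both terms of $p_S$ are unchanged. If $1\notin S$, the two terms are exchanged, because the variances $1$ and $4$ of $ky_1$ are exchanged. ∎

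In the third example each $p_S$, $S\in\mathcal S$, splits uniquely into two terms, but the labels cannot be matched across patterns. A3 rules out this phenomenon.

## 6. Concluding remarks

**Summary.** For generic covariances in dimension at least three, dependence within clusters can replace the link function, both for identification and for root-$n$ estimation.

The slides of Sportisse et al. report that modelling the mechanism does not repair a misspecified mixture. Lemma 2 below gives an exact counterpart. No finite mixture of diagonal Gaussians, with any response functions, reproduces the observed law of a regular model, because all its complete-case terms have $A=0$.

**Open questions.** A common covariance matrix violates A2 when $K\ge2$, and we do not settle that case. Count and categorical variables are not covered either, so the results for a known link remain needed. Our constants are not explicit, and we claim neither statistical efficiency nor a fast algorithm for (3).

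## Appendix A. Proofs for Section 3

Equalities and linear independence of functions are understood modulo Lebesgue null sets.

### A.1 Proof of Proposition 1

A1 and A2 fail only on zero sets of nonzero rational functions. For A3, fix $j$ and two other variables $p\ne q$. Discard the covariances for which some $(a_{kj})_p(a_{kj})_q$ vanishes, and put $u_k=(a_{kj})_p/(a_{kj})_q$.

If a cycle violates A3, the $(p,q)$ entries of its first $L$ equations determine the $t_r$. The $(p,p)$ entry of the last equation then reads
$$
\sum_{r=1}^L (B_{k_{r+1}j}-B_{k_rj})_{pq}\,u_{k_r}=0 .
$$
The left side is rational in the covariances. By the Schur complement formula, the positive definite matrix $(\Sigma_{k,-j})^{-1}$ and the vector $a_{kj}$ can be varied independently. The coefficient of $(B_{k_2j})_{pq}$ is $u_{k_1}-u_{k_2}$, so this rational function is nonzero. There are finitely many variables and cycles, and we take the product of all the numerators involved. ∎

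### A.2 Separation lemmas

**Lemma 1.** *Let $a_1,\dots,a_L\in\mathbb R^q$ be distinct. For each $r$, let $v_{r1},\dots,v_{rn_r}$ be linearly independent real Borel functions on $\mathbb R^q$, and put $N=\sum_r n_r$. The $N$ functions $y\mapsto e^{x\,a_r\cdot y}v_{ri}(y)$ are linearly dependent for fewer than $N!$ values of $x\in\mathbb R$.*

*Proof.* Let $D(x;y^1,\dots,y^N)$ be the determinant of these functions evaluated at $N$ points. Laplace expansion gives
$$
D=\sum_{(I_1,\dots,I_L)}\pm\exp\Big(x\sum_r\sum_{s\in I_r}a_r\cdot y^s\Big)\prod_r\det\big[v_{ri}(y^s)\big]_{i\le n_r,\ s\in I_r},
$$
where the sum runs over ordered partitions of $[N]$ with $|I_r|=n_r$. Distinct partitions give distinct linear forms in $(y^1,\dots,y^N)$. The coefficients of $x$ are therefore distinct outside finitely many hyperplanes.

The evaluation determinant of linearly independent functions is nonzero on a set of positive measure, by induction and expansion along the last column. Apply this to each block of one fixed partition. For $(y^1,\dots,y^N)$ in a set of positive measure, $D$ is then a nonzero real exponential sum in $x$ with at most $N!$ terms. By Rolle's theorem it has fewer than $N!$ real zeros.

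Linear dependence at $x$ makes $D(x;\cdot)$ vanish almost everywhere. This cannot happen for $N!$ values of $x$. ∎

For a symmetric matrix $A$ with zero diagonal, put $e_A(y)=\exp(-y^TAy/2)$. A *product function* has the form $\prod_j u_j(y_j)$, with real Borel factors. A finite sum of product functions has *finite rank*.

**Lemma 2.** *Let $M_1,\dots,M_L$ be distinct symmetric $q\times q$ matrices with zero diagonal, and let $F_1,\dots,F_L$ have finite rank. If $\sum_r e_{M_r}F_r=0$, then every $F_r=0$.*

*Proof.* We use induction on $q$. If $q=1$, then $L=1$. Otherwise write the variable as $(x,y)\in\mathbb R\times\mathbb R^{q-1}$, so that $e_{M_r}(x,y)=e^{-x\,a_r\cdot y}e_{M'_r}(y)$. For each value $a$ taken by the $a_r$, put
$$
V_a(x,y)=\sum_{r:\,a_r=a}e_{M'_r}(y)F_r(x,y).
$$
As $x$ varies, $V_a(x,\cdot)$ stays in a fixed finite-dimensional space. For almost every $x$, the function $y\mapsto\sum_a e^{-x\,a\cdot y}V_a(x,y)$ is zero. Lemma 1, applied to bases of these spaces, gives $V_a(x,\cdot)=0$ for all $a$ and almost every $x$.

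Within each group the $M'_r$ are distinct. The induction hypothesis gives $F_r(x,\cdot)=0$ for almost every $x$. ∎

### A.3 Proof of Proposition 2

A component with $\pi_k>0$ can be written as
$$
\pi_k\phi_{k,[d]}(y)=e_{A_k}(y)\prod_jG_{kj}(y_j),\qquad G_{kj}(t)=\exp(-b_{kj}t^2/2+\eta_{kj}t+\kappa_{kj}).
$$
Here $b_{kj}=(\Sigma_k^{-1})_{jj}$ and $\eta_k=\Sigma_k^{-1}\mu_k$. Only the sum $\sum_j\kappa_{kj}$ is prescribed. Put $g_{kj}=G_{kj}w_{kj}$. Integrating out one Gaussian coordinate gives
$$
f_{k,[d]}=e_{A_k}\prod_i g_{ki},\qquad
f_{k,[d]\setminus j}=e_{A_{k,-j}}\,e^{Q_{kj}(a_{kj}\cdot y_{-j})}\prod_{i\ne j}g_{ki}, \tag{5}
$$
where
$$
Q_{kj}(s)=\log\int e^{-st}G_{kj}(t)\,dt=\frac{(\eta_{kj}-s)^2}{2b_{kj}}+\kappa_{kj}+\frac12\log\frac{2\pi}{b_{kj}} .
$$
The map $(b,\eta,\kappa)\mapsto Q$ is a diffeomorphism onto the quadratic polynomials with positive leading coefficient. Moreover, $f_{k,[d]\setminus j}$ is $e_{B_{kj}}$ times a product function, and
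$$
B_{kj}=A_{k,-j}-b_{kj}^{-1}(a_{kj}a_{kj}^T)^\circ . \tag{6}
$$

*Step 1: complete cases.* Apply Lemma 2 to $p_{[d]}-p'_{[d]}=0$, grouping terms with the same matrix. The $K$ terms of $p_{[d]}$ are nonzero and have distinct matrices. Each of these matrices must therefore occur in a nonzero term of $p'_{[d]}$, and there are at most $K$ such terms. After relabelling,
$$
A'_k=A_k,\qquad f'_{k,[d]}=f_{k,[d]} .
$$
Equal nonzero product functions have proportional factors. By redistributing the constants $\kappa'_{kj}$, we may assume $g'_{kj}=g_{kj}$ for all $k,j$.

*Step 2: one variable left out.* Fix $j$ and put $S=[d]\setminus j$. The $B_{kj}$ are distinct, so the same argument gives a permutation $\sigma$ with
$$
B'_{kj}=B_{\sigma(k)j},\qquad f'_{k,S}=f_{\sigma(k),S}.
$$
Put $h_k=Q'_{kj}-Q_{kj}$ and $t_k=1/b_{kj}-1/b'_{kj}$. By (5) and (6),
$$
f_{\sigma(k),S}=f_{k,S}\,e^{h_k(a_{kj}\cdot y_S)},\qquad B_{\sigma(k)j}-B_{kj}=t_k(a_{kj}a_{kj}^T)^\circ . \tag{7}
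$$

*Step 3: matching the labels.* Iterate the first identity in (7) around a cycle $\Gamma$ of $\sigma$. This gives
$$
\sum_{k\in\Gamma}h_k(a_{kj}\cdot y_S)=0
$$
on a set of positive measure. The left side is a polynomial, so it vanishes identically. Its Hessian gives $\sum_{k\in\Gamma}t_ka_{kj}a_{kj}^T=0$. Together with the second identity in (7), this contradicts A3 unless $|\Gamma|=1$.

Thus $h_k(a_{kj}\cdot y_S)\equiv0$ for every $k$, and A1 gives $h_k=0$. Hence $G'_{kj}=G_{kj}$ for all $k,j$. It follows that $\theta'=\theta$ and $w'_{kj}=g_{kj}/G_{kj}=w_{kj}$. ∎

## Appendix B. Proofs for Section 4

### B.1 A weak norm and compactness

A *window* is a set $J=\prod_jJ_j$, where each $J_j$ is a finite union of nondegenerate compact intervals. For a bounded function $F$ on $J_S=\prod_{j\in S}J_j$, define the norm
$$
\|F\|=\sup_R\Big|\int_{R\cap J_S}F\Big|,
$$
with $R$ ranging over products of intervals. It has the following properties, with constants depending on $J$.

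- **(N1)** $\|\prod_ju_j(y_j)\|=\prod_j\|u_j\|$.
- **(N2)** $\|HF\|\le C\,|H|_{C^d}\|F\|$ for smooth $H$, where the $C^d$ norm is taken on a fixed box containing $J_S$.
- **(N3)** $\|p_S-p'_S\|\le C\,\Delta(P_m,P_{m'})$ for $S\in\mathcal S$.

(N1) and (N3) are immediate. For (N2), apply the fundamental theorem of calculus in each variable. This writes $H$ on the box as an integral of indicators of orthants against a signed measure of total variation at most $C|H|_{C^d}$.

Write $m^\nu\to m$ if $\theta^\nu\to\theta$ and each $w^\nu_{kj}\to w_{kj}$ weak-$*$ in $L^\infty(\mathbb R)$. Every sequence of response functions has a weak-$*$ convergent subsequence. Their primitives are $1$-Lipschitz, so this convergence implies $\|w_{kj}^\nu-w_{kj}\|\to0$ on every window.

By (N1), (N2) and uniformly small Gaussian tails, $m^\nu\to m$ implies $\int_Rf^\nu_{k,S}\to\int_Rf_{k,S}$ uniformly in $R$. In particular, $\Delta(P_{m^\nu},P_m)\to0$.

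**Lemma 3.** *If $m$ is regular, $m^\nu\in\mathcal M_K$ and $\Delta(P_{m^\nu},P_m)\to0$, then a relabelled subsequence of $(m^\nu)$ converges to $m$.*

*Proof.* Pass to a subsequence along which:

- the proportions and response functions converge;
- each measure $f^\nu_{k,[d]}\,dy$ has a vague limit $\lambda_k$;
- each pair $(\mu_k^\nu,\Sigma_k^\nu)$ either converges or tends to infinity in norm.

Since $\sum_k\lambda_k=p_{[d]}\,dy$, every $\lambda_k$ is absolutely continuous.

Suppose $(\mu^\nu_k,\Sigma^\nu_k)$ diverges or has a singular limiting covariance. The vague limit of $\mathcal N(\mu^\nu_k,\Sigma^\nu_k)$ is then zero or singular. It dominates $\lambda_k$, so $\lambda_k=0$.

For every other $k$, the density of $\lambda_k$ is a term of the form (2). By Step 1 of A.3, $p_{[d]}$ is not a sum of fewer than $K$ such terms. Hence no component degenerates, and $m^\nu$ converges to some $m'\in\mathcal M_K$ with $\Delta(P_{m'},P_m)=0$. Proposition 2 concludes the proof. ∎

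### B.2 Choice of a window

Let $m$ be regular. For $S\in\mathcal S$, the variables in $S$ follow a model of the same type as $m$. As in the first formula of (5), we can write
$$
f_{k,S}=e_{A^S_k}\prod_{j\in S}g^S_{kj}.
$$
The matrices $A^S_1,\dots,A^S_K$ are distinct, and $g^S_{kj}$ is $w_{kj}$ times a positive Gaussian factor.

Call a window *good* if:

- **(i)** no $w_{kj}$ vanishes almost everywhere on $J_j$;
- **(ii)** for all $S\in\mathcal S$, $j\in S$ and $x\in J_j$, the $K$ functions
$$
y\longmapsto e_{A_k^S}(x,y)\prod_{i\in S\setminus j}g^S_{ki}(y_i)
$$
are linearly independent on $J_{S\setminus j}$, where $x$ occupies coordinate $j$.

**Lemma 4.** *A regular model has a good window $J$. For each $j$ there is a finite set $X_j$ such that $J$ stays good when $J_j$ is enlarged by a compact interval disjoint from $X_j$.*

*Proof.* Take any window satisfying (i), and fix $S$ and $j\in S$. Extend the functions in (ii) by zero. They have the form $e^{-x\,a_k\cdot y}v_k(y)$, where $a_k$ is column $j$ of $A^S_k$ without its $j$-th entry, and $v_k$ is $e_{A^S_{k,-j}}$ times a nonzero product function.

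Among labels with the same $a_k$, the matrices $A^S_{k,-j}$ are distinct. The corresponding $v_k$ are therefore independent, by Lemma 2. By Lemma 1, the independence in (ii) fails for fewer than $K!$ real values of $x$.

Let $X_j$ be the union of these exceptional sets over $S\ni j$. It has fewer than $dK!$ points. It depends only on $(J_i)_{i\ne j}$ and can only shrink when these sets grow. The window is good exactly when $J_j\cap X_j=\emptyset$ for all $j$. This proves the claim about enlargement.

For existence, draw independent points $x_{kj}$. Each is uniform on a bounded positive-measure set of Lebesgue density points of $\{w_{kj}>0\}$. Put $J_j=\bigcup_k[x_{kj}-\delta,x_{kj}+\delta]$, so that (i) holds.

The event $J_j\cap X_j\neq\emptyset$ is measurable, because the relevant Gram determinants are continuous in $x$ and in the centres. Conditionally on $(J_i)_{i\ne j}$, its probability is at most a fixed constant times $\delta$. For small $\delta$, the union bound yields a good window. ∎

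### B.3 Stable separation

In this subsection $m$ is regular, $J$ is good for $m$, and $m^\nu\to m$ and $\tilde m^\nu\to m$ are two sequences in $\mathcal M_K$. Put $\Delta_\nu=\Delta(P_{m^\nu},P_{\tilde m^\nu})$.

For $m$, and for both sequences when $\nu$ is large, distribute the constants $\kappa$ so that
$$
\int_{J_j}g^S_{kj}=1\qquad\text{for all } j\in S \text{ other than } j_0=\min S.
$$
With this normalisation the parameters of the Gaussian factors converge, and the $g^S_{kj}$ converge in $\|\cdot\|$.

**Lemma 5.** *Fix $S\in\mathcal S$ and omit the superscript $S$. Then*
$$
\varepsilon_\nu:=\sum_k|A_k^\nu-\tilde A_k^\nu|+\sum_{k}\sum_{j\in S}\|g^\nu_{kj}-\tilde g^\nu_{kj}\|=O(\Delta_\nu).
$$

*Proof.* Suppose not. Along a subsequence, $\varepsilon_\nu>0$ and $\Delta_\nu/\varepsilon_\nu\to0$. Put
$$
D_k^\nu=(A_k^\nu-\tilde A_k^\nu)/\varepsilon_\nu,\qquad u^\nu_{kj}=(g^\nu_{kj}-\tilde g^\nu_{kj})/\varepsilon_\nu,
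$$
and define
$$
\mathcal L(D,u)=\sum_ke_{A_k}\Big[-\tfrac12\,y_S^TD_ky_S\prod_{j}g_{kj}+\sum_ju_{kj}\prod_{i\ne j}g_{ki}\Big]. \tag{8}
$$
Expand $p_S^\nu-\tilde p_S^\nu$ by changing one factor at a time. In $C^d$,
$$
(e_{A_k^\nu}-e_{\tilde A_k^\nu})/\varepsilon_\nu=-\tfrac12\,y_S^TD^\nu_ky_S\,e_{A_k}+o(1).
$$
By (N1) and (N2), replacing the undifferenced factors by their limits costs $o(\varepsilon_\nu)$. Hence (N3) gives $\|\mathcal L(D^\nu,u^\nu)\|\to0$.

*The normalised differences have a convergent subsequence.* We use a compactness argument of Fredholm type. Fix $j\in S$ and write $y_S=(x,y)$, with $x$ in coordinate $j$. For polynomials $\psi_1,\dots,\psi_N$ in $y$, put
$$
H_{rk}(x)=\int_{J_{S\setminus j}}\psi_r(y)\,e_{A_k}(x,y)\prod_{i\ne j}g_{ki}(y_i)\,dy .
$$
This matrix is smooth in $x$. A bounded function on a compact set that is orthogonal to all polynomials is zero. By (ii), at each $x\in J_j$ some finite family of polynomials therefore gives $H(x)$ rank $K$. By continuity and compactness, one family works on all of $J_j$. So $H$ has a left inverse that is smooth near $J_j$, and we extend it smoothly by a cutoff.

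Multiply $\mathcal L(D^\nu,u^\nu)$ by $\psi_r(y)$ and integrate over $J_{S\setminus j}$. By (N2),
$$
\Big\|\sum_kH_{rk}\,u^\nu_{kj}+\sum_kg_{kj}\,T^\nu_{rk}\Big\|\to0, \tag{9}
$$
where
$$
T^\nu_{rk}(x)=\int_{J_{S\setminus j}}\psi_r\,e_{A_k}\Big[-\tfrac12y_S^TD_k^\nu y_S\prod_{i\ne j}g_{ki}+\sum_{i\ne j}u^\nu_{ki}\prod_{i'\ne i,j}g_{ki'}\Big]dy .
$$
We have $|D_k^\nu|\le1$ and $\|u^\nu_{ki}\|\le1$, and $x$ enters this integral only through smooth factors. By (N1) and (N2), the $T^\nu_{rk}$ and their derivatives are uniformly bounded on an interval containing $J_j$. By the Arzelà–Ascoli theorem, they converge uniformly along a subsequence.

Apply the left inverse of $H$ to (9) and use (N2). Each $u^\nu_{kj}$ then converges in $\|\cdot\|$ to a bounded function $u_{kj}$. Do this for every $j$, and extract further so that $D^\nu\to D$. The limit satisfies
$$
\sum_k|D_k|+\sum_{k,j}\|u_{kj}\|=1,\qquad \mathcal L(D,u)=0\ \text{ on }J_S,\qquad \int_{J_j}u_{kj}=0\quad(j\ne j_0). \tag{10}
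$$

*The limit is zero.* Extend all the $g_{kj}$ and $u_{kj}$ by zero outside $J_j$. Each bracket in (8) has finite rank, so each vanishes by Lemma 2. On the positive-measure product set where all $g_{kj}$, $j\in S$, are positive, we obtain
$$
\tfrac12\,y_S^TD_ky_S=\sum_j u_{kj}(y_j)/g_{kj}(y_j).
$$
A mixed difference in coordinates $i\ne j$ annihilates the right side. It gives $(D_k)_{ij}(y_i-y_i')(y_j-y_j')=0$ for almost all choices of points. Since $D_k$ has zero diagonal, $D_k=0$.

Thus $\sum_ju_{kj}\prod_{i\ne j}g_{ki}=0$. Integrating out every variable except $j_0$ gives $u_{kj_0}=0$. Integrating out every variable except $j$ then gives $u_{kj}=0$. This contradicts (10). ∎

**Lemma 6.** *We have $|\theta^\nu-\tilde\theta^\nu|+\sum_{k,j}\|w^\nu_{kj}-\tilde w^\nu_{kj}\|=O(\Delta_\nu)$.*

*Proof.* We return to the notation of (5). By Lemma 5 for $[d]$, the matrices $A_k$ and the functions $g_{ki}$ differ by $O(\Delta_\nu)$ between the two sequences.

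Fix $k,j$ and put $S=[d]\setminus j$. Lemma 5 for $S$, with (N1) and (N2), gives $\|f^\nu_{k,S}-\tilde f^\nu_{k,S}\|=O(\Delta_\nu)$.

Let $h_\nu=Q^\nu_{kj}-\tilde Q^\nu_{kj}$. Its coefficient norm $|h_\nu|$ tends to zero. In formula (5) for $f^\nu_{k,S}$, replace $A^\nu_k$, $a^\nu_{kj}$ and $g^\nu_{ki}$ by their counterparts from the other sequence. This costs $O(\Delta_\nu)$, so
$$
\Big\|\tilde f^\nu_{k,S}\big(e^{h_\nu(\tilde a^\nu_{kj}\cdot y_S)}-1\big)\Big\|=O(\Delta_\nu).
$$
By (N2), the left side equals $\|f_{k,S}\,h_\nu(a_{kj}\cdot y_S)\|+o(|h_\nu|)$.

By A1 and (i), the map $h\mapsto\|f_{k,S}\,h(a_{kj}\cdot y_S)\|$ is a norm on the polynomials of degree at most two. Hence $|h_\nu|=O(\Delta_\nu)$. The triples $(b_{kj},\eta_{kj},\kappa_{kj})$ therefore also differ by $O(\Delta_\nu)$.

Finally, $\theta$ is a smooth function of $(A,b,\eta,\kappa)$, and $w_{kj}=g_{kj}/G_{kj}$. One more use of (N2) completes the proof. ∎

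### B.4 Proof of Proposition 3

If (4) fails, there are $\tilde m^\nu\in\mathcal C$ and $m^\nu\in\mathcal M_K$ with $\ell(\tilde\theta^\nu,\theta^\nu)>\nu\Delta_\nu$. Since $\ell\le1$, we have $\Delta_\nu\to0$.

Along a subsequence, $\tilde m^\nu\to m$ with $\theta\in\Theta_0$. The bounds $\int\phi_{k,\{j\}}w_{kj}\ge\gamma$ pass to the limit, so $m$ is regular. Also $\Delta(P_{m^\nu},P_m)\to0$. By Lemma 3 we may assume $m^\nu\to m$. Lemmas 4 and 6 then give $\ell(\tilde\theta^\nu,\theta^\nu)=O(\Delta_\nu)$, a contradiction.

By (3) and the triangle inequality,
$$
\Delta(P_{\hat m},P_m)\le2\Delta(\mathbb P_n,P_m)+1/n .
$$
The events defining $\Delta$ form a pointwise measurable Vapnik–Chervonenkis class. For such a class, the expected squared supremum of $|\mathbb P_n-P|$ is at most $C/n$, with $C$ depending only on the VC dimension (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Combining this with (4) proves the risk bound. ∎

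### B.5 Proof of Proposition 4

(1) Apply (4) with $\Theta_0=\{\theta\}$ and $\gamma$ equal to the smallest response rate of $m$. A model with fewer clusters has a zero proportion when viewed in $\mathcal M_K$. Its law is therefore at $\Delta$-distance at least $\min_k\pi_k/C$ from $P_m$. The claim follows because $\Delta(\mathbb P_n,P_m)=O_P(n^{-1/2})$.

(2) Label every competitor $m'$ so as to minimise $|\theta'-\theta|$. Fix $j$ and a compact interval $I$ disjoint from the set $X_j$ of Lemma 4. There is a constant $C_I$ such that, whenever $\Delta(P_{m'},P_m)$ is small enough,
$$
\Big|\int_{I'}(w'_{kj}-w_{kj})\Big|\le C_I\,\Delta(P_{m'},P_m)\qquad\text{for all }k\text{ and all intervals }I'\subset I .
$$
Otherwise, by Lemma 3, a sequence of counterexamples would have a relabelled subsequence converging to $m$. This relabelling eventually agrees with ours, because the components of $\theta$ are distinct. That contradicts Lemma 6, applied with $\tilde m^\nu=m$ and with $J_j$ enlarged by $I$.

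Take $m'=\hat m$. On compact subsets of the interior of $I$, the function $\bar w_{kj}$ differs uniformly by $O_P(n^{-1/4})$ from the same moving average of $w_{kj}$. That average converges to $w_{kj}$ locally in $L^1$. Since $X_j$ is finite and all these functions take values in $[0,1]$, we get $\bar w_{kj}\to w_{kj}$ locally in $L^1$, in probability.

Also $\hat\theta\to\theta$ in probability. The fitted law of $(y,c,z)$ therefore converges to the true law in total variation, in probability. The rule is optimal under the fitted law, so its excess error under the true law is at most twice this distance. ∎
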